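# Joint Data and Semantics Lossy Compression of Finite Memoryless Sources: Second-Order Asymptotics Without Smoothness and Fractional Third-Order Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider joint data and semantics lossy compression of stationary memoryless sources with finite alphabets and separable distortion measures. At every positive-rate point in the interior of the admissible distortion region, we prove that the minimum codebook size satisfies $\log M^\star=kR+\sqrt k\,L(\epsilon)+O(k^{1/3})$. Here $L(\epsilon)$ is a quantile of an explicit piecewise linear function of a Gaussian vector. No differentiability or uniqueness is assumed.

Suppose also that the semantic distortion has positive conditional variance under every optimal test channel. Then the remainder is $O(\log k)$ except at critical points, which lie on finitely many lines. At a critical point with a positive semantic multiplier, the remainder is $(K+o(1))k^{1/3}$ or $(K+o(1))k^{1/4}$ with an explicit $K\ge0$, unless the noiseless dispersion is zero and $\epsilon=1/2$. Both orders occur. A binary example with $K>0$ satisfies all hypotheses of the dispersion theorem of Yang, Shi, Shao and Yuan, so the $O(\log k)$ remainder stated there needs an additional condition.

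## I. Introduction

A receiver often needs both the observed data and a correlated quantity, the semantics, that the encoder cannot see. Joint data and semantics lossy compression (JDSLC) asks for one description from which both can be reconstructed, each within its own distortion level. Let $M^\star$ be the smallest codebook size at blocklength $k$ and joint excess distortion probability $\epsilon$. For finite memoryless sources, Yang, Shi, Shao and Yuan [1, Theorem 3], [2, Theorem 4] state that

$$\log M^\star=kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+O(\log k),\tag{1}$$

where $R$ is the rate-distortion function and $\tilde{\mathcal V}$ is the noisy rate-dispersion function. They work at distortion pairs where $R$ is differentiable. They also assume that $R$ is twice continuously differentiable in the source distribution and that the optimal reconstruction support is locally constant.

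These conditions omit natural cases. In the erased fair coin flips example of [1], $R$ fails to be differentiable along a whole segment. Moreover, the conditions do not guarantee the remainder in (1). The letters used by an optimal test channel may be unable to trade one distortion against the other. A code must then bring in other letters, and this can cost a power of $k$.

### A. Related Works and Discussions

The first-order limit of JDSLC is due to Liu, Zhang and Poor [3]. The dispersion of lossy compression was found by Ingber and Kochman [4] and Kostina and Verdú [5], and that of noisy lossy compression by Kostina and Verdú [6]. Li and Li [7, Theorem 19] give an achievability bound with logarithmic remainder for several distortion constraints. They assume a differentiable rate-distortion function and a full-rank distortion covariance matrix. For direct compression under one constraint, Tan [8] proved that the third-order term is $\frac12\log k+O(1)$ at every interior distortion level. Our examples show that JDSLC has no such universal logarithmic term.

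Several ideas used below have precedents:

- Choosing the smallest or largest variance among first-order optimizers is classical in channel coding [9]. Zhou [10] and Cao [11] let this choice depend on the source type in coding with side information, and the same rule appears in our formula. The Wyner–Ziv result of [10] has one distortion constraint, a unique multiplier, and an $o(\sqrt k)$ remainder.
- Bivariate Gaussian limits under a joint excess distortion criterion occur in successive refinement [12].
- A $k^{1/3}$ term is known for the exotic channels of [9], and a related $k^{1/6}$ term appears in joint source-channel coding [13]. Our negative $k^{1/3}$ example is an analogue of an exotic channel. Our positive fractional terms come instead from the interaction of the two constraints.
- Matching primal and dual perturbations is a standard method in parametric optimization [14].

### B. Contributions and Organization

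All results concern finite memoryless sources and separable distortion measures.

- Theorem 3 determines the second-order term, with remainder $O(k^{1/3})$, at every interior distortion pair of positive rate.
- Theorem 4 assumes positive conditional variance of the semantic distortion under every optimal test channel. It gives an $O(\log k)$ remainder at all noncritical points, which include every point where $R$ is not differentiable. At critical points it gives the exact coefficient of $k^{1/3}$ or $k^{1/4}$, provided that the semantic multiplier is positive and that either the noiseless dispersion is positive or $\epsilon\ne1/2$.
- Examples show that both fractional orders occur, and that the logarithmic remainders in [1, Theorems 2 and 3] and [2, Theorem 4] can fail under their stated hypotheses.

Section II introduces the single-letter quantities. Section III gives nonasymptotic bounds, Section IV the asymptotic theorems, and Section V the examples. Section VI concludes, and the appendices contain the remaining proofs.

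## II. Preliminaries

### A. JDSLC in the Block Setting

We keep only the first three of the five assumptions in [1].

1. (Memoryless Sources): The pairs $(S_i,X_i)$ are i.i.d.
2. (Separable Distortions): The block distortions are averages of finite nonnegative single-letter distortions $\mathsf d_s(s,z)$ and $\mathsf d_x(a,y)$.
3. (Finite Alphabets): The alphabets $\mathcal S,\mathcal A,\hat{\mathcal S},\hat{\mathcal A}$ of $S,X,Z,Y$ are finite.

After deleting null letters, $P=P_X$ is strictly positive. Logarithms are natural. We write $\varphi$ and $\Phi=1-Q$ for the standard normal density and distribution function. Positive constants $c,C$ may change from line to line and never depend on $k$.

**Definition 1.** (Code): A $(k,M,d_s,d_x,\epsilon)$ code consists of possibly random maps $\mathcal A^k\to\{1,\dots,M\}\to\hat{\mathcal S}^k\times\hat{\mathcal A}^k$ such that
$$\mathbb P[\mathsf d_s(S^k,Z^k)>d_s\ \text{ or }\ \mathsf d_x(X^k,Y^k)>d_x]\le\epsilon .$$
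The least such $M$ is denoted by $M^\star$.

### B. Tilted Information

Put $\mathcal B=\hat{\mathcal S}\times\hat{\mathcal A}$. For $a\in\mathcal A$ and $b=(z,y)\in\mathcal B$, define
$$\rho(a,b)=(\rho_s,\rho_x)=\big(\mathbb E[\mathsf d_s(S,z)|X=a]-d_s,\ \mathsf d_x(a,y)-d_x\big),$$
and $v(a,b)=\mathrm{Var}[\mathsf d_s(S,z)|X=a]$. For a real array $J$ on $\mathcal A\times\mathcal B$, write $J[\phi]=\sum J(a,b)\phi(a,b)$, and let $J_X$ and $q_J$ be its marginals. Products of arrays and functions are entrywise. For a distribution $J$, let $I(J)$ be its mutual information and put $\sigma(J)=\sqrt{J[v]}$. The rate-distortion function is

$$R=\min\{I(J):J_X=P,\ J[\rho]\le0\}.\tag{2}$$

Let $\mathcal D_+$ be the set of pairs $(d_s,d_x)$ at which $R>0$ and (2) is strictly feasible. These are the positive-rate interior points of the admissible region. The set $\mathcal D_+$ contains the domain $\mathrm{int}(\mathcal D_{sx})$ of [1, Theorem 3], where $\mathcal D_{sx}$ consists of the pairs at which every minimizer has $J[\rho]=0$.

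Fix a point of $\mathcal D_+$, and let $\mathcal J^\star$ be the set of minimizers in (2). The set $\Lambda=-\partial R(d_s,d_x)$ of Lagrange multipliers is nonempty, compact and convex. It is a singleton exactly when $R$ is differentiable at the point. Apply the dual formula [15, Theorem 9.4.1] to the distortion $\lambda\cdot\rho$. It shows that $\lambda\ge0$ belongs to $\Lambda$ if and only if some $\jmath_\lambda\in\mathbb R^{\mathcal A}$ satisfies

$$\langle P,\jmath_\lambda\rangle=R,\qquad c_b\triangleq\sum_aP(a)e^{\jmath_\lambda(a)-\lambda\cdot\rho(a,b)}\le1\quad\text{for all }b.\tag{3}$$

The function $\jmath_\lambda$ is the tilted information. Call $b$ *tight* if $c_b=1$. Define the backward channel
$$V_b(a)=P(a)e^{\jmath_\lambda(a)-\lambda\cdot\rho(a,b)}/c_b,$$
which we also regard as an array concentrated on column $b$. For a nonnegative array $J$, put

$$g(J)=\sum_{a,b}J(a,b)\log\frac{J(a,b)}{q_J(b)V_b(a)}+\sum_bq_J(b)\log\frac1{c_b}.\tag{4}$$

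Both sums are nonnegative. For a distribution $J$ with $J_X=P+h$, expanding the logarithm gives

$$I(J)+D(P+h\|P)=R+\langle h,\jmath_\lambda\rangle-\lambda\cdot J[\rho]+g(J).\tag{5}$$

The function $g$ is positively homogeneous, and it is subadditive by the log-sum inequality. If $A$ is a nonnegative combination of tight $V_b$ and $|\phi|\le1/2$, then

$$g(A(1+\phi))\le A[(1+\phi)\log(1+\phi)-\phi]\le\tfrac12A[\phi^2]+A[|\phi|^3].\tag{6}$$

For $\theta=(f,\nu)\in\mathbb R^{\mathcal A}\times\mathbb R^2$, set
$$\chi_\theta(a,b)=f(a)-\nu\cdot\rho(a,b),\qquad \mathsf m(J)=(J_X,-J[\rho]).$$
Then $J[\chi_\theta]=\langle\theta,\mathsf m(J)\rangle$.

**Property 1.** Let $\lambda\in\Lambda$ and $J^\circ\in\mathcal J^\star$, and put $\mathcal Z=\{\theta:J^\circ[\chi_\theta^2]=0\}$.

(a) A feasible $J$ is optimal if and only if $\lambda\cdot J[\rho]=0$ and $J$ is a mixture of tight $V_b$. In particular, $\mathcal J^\star$ is a polytope.

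(b) $\dim\mathcal Z\le1$. If $(f,\nu)\in\mathcal Z$ is nonzero, then $\nu$ and $\lambda$ are linearly independent.

(c) $(\jmath_{\lambda'}-\jmath_\lambda,\lambda'-\lambda)\in\mathcal Z$ for all $\lambda'\in\Lambda$. Hence $\Lambda$ is a point or a segment, and $\jmath_\lambda$ is unique and affine in $\lambda$.

(d) Every vector $m\perp\mathcal Z$ equals $\mathsf m(\Delta)$ for an array $\Delta$ supported on $\operatorname{supp}J^\circ$ with $\|\Delta\|\le C\|m\|$.

*Proof.* Part (a) is (5) with $h=0$.

Since $R>0$, the distribution $J^\circ$ uses letters $b,b'$ with different backward channels. Thus $\lambda\cdot(\rho(a,b)-\rho(a,b'))\ne0$ for some $a$. For $(f,\nu)\in\mathcal Z$ we have $f=\nu\cdot\rho(\cdot,b)=\nu\cdot\rho(\cdot,b')$. So $\nu$ determines $f$ and is orthogonal to that difference, which proves (b).

Part (c) holds because the backward channels of $J^\circ$ equal $V_b$ for every multiplier. Part (d) holds because $\mathcal Z$ is the orthogonal complement of the range of $\mathsf m$ on such arrays. ∎

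### C. Critical Directions

**Definition 2.** (Critical Direction): A vector $\theta=(f,\nu)$ with $\|\nu\|_\infty=1$ is *critical* for $J^\circ\in\mathcal J^\star$ at $\lambda$ if

$$J^\circ[\chi_\theta^2]=0,\quad\langle P,f\rangle=0,\quad V_b[\chi_\theta]\le0\ \text{ for tight }b,\quad \nu_i\ge0\ \text{ whenever }\lambda_i=0.\tag{7}$$

It is critical for a subset of $\mathcal J^\star$ if it is critical for every member. A tight letter $b$ is *tangent* to $\theta$ if $V_b[\chi_\theta]=0<V_b[\chi_\theta^2]$.

The first condition says that, on the letters used by $J^\circ$, the combination $\nu\cdot\rho$ depends on the source letter alone. By Property 1(b), $J^\circ$ has at most two critical directions, and if it has two they are opposite.

For each $a$, $b=(z,y)$ and $b'$ with $\rho(a,b)\neq\rho(a,b')$, take the line through $(\mathbb E\,\mathsf d_s(S,z),\mathbb E\,\mathsf d_x(X,y))$ with direction $\rho(a,b)-\rho(a,b')$. Let $\mathcal L$ be the union of these finitely many lines. It does not depend on $(d_s,d_x)$.

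**Property 2.** Let $\theta=(f,\nu)$ be critical for $J^\circ$ at $\lambda$.

(a) $(d_s,d_x)\in\mathcal L$.

(b) $\nu_i>0$ whenever $\lambda_i=0$, and $\mathsf m(J)=(P,0)$ for all $J\in\mathcal J^\star$.

(c) A tangent letter exists if and only if $\Lambda=\{\lambda\}$. If none exists, then $\lambda+t\nu\in\Lambda$ and $\jmath_{\lambda+t\nu}=\jmath_\lambda+tf$ for small $t>0$.

*Proof.* Take $a,b,b'$ as in the preceding proof. Both $\rho(a,b)-\rho(a,b')$ and $\mathbb E\rho(X,b)$ are orthogonal to $\nu$, which gives (a).

The first claim in (b) follows from Property 1(b). For $J\in\mathcal J^\star$, Property 1(a) and (7) give $0\ge J[\chi_\theta]=-\nu\cdot J[\rho]\ge0$. Together with $\lambda\cdot J[\rho]=0$, this forces $J[\rho]=0$.

For (c), replacing $(\jmath_\lambda,\lambda)$ by $(\jmath_\lambda,\lambda)+t\theta$ changes $c_b$ to $c_bV_b[e^{t\chi_\theta}]$. For a tangent letter this exceeds 1 at every $t\ne0$, so $\Lambda=\{\lambda\}$ by Property 1(c). If there is no tangent letter, every tight $b$ has $V_b[\chi_\theta]<0$ or $\chi_\theta(\cdot,b)=0$. Then (3) remains valid for small $t>0$. ∎

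## III. Nonasymptotic Bounds

The bounds in this section hold for all distortion pairs. Define

$$\mathsf R(T,w,\tau)=\min\{I(J):J_X=T,\ J[\rho_s]+w\sigma(J)\le\tau,\ J[\rho_x]\le\tau\},\tag{8}$$

with value $+\infty$ if no $J$ is feasible. This function is nondecreasing in $w$. Let $T_k$ be the type of $X^k$, and let $N$ be an independent standard normal variable. Put $\tau_k=C_0(\log k)/k$ for $k\geq 2$, where $C_0$ is a sufficiently large constant depending only on the single-letter model.

Condition on a source word and a reconstruction with joint type $J$. The data constraint holds exactly when $J[\rho_x]\le0$. The sum $\sum_i\mathsf d_s(S_i,z_i)-kd_s$ has independent bounded terms, mean $kJ[\rho_s]$, and variance $k\sigma(J)^2$. Let $\pi(J)$ be the probability that this sum is nonpositive, and put $W_J=kJ[\rho_s]+\sqrt k\,\sigma(J)N$. Lemma 1 in Appendix A gives a constant $C_1$ such that

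$$\mathbb P[W_J\le-C_1\log k]-\tfrac1k\ \le\ \pi(J)\ \le\ \mathbb P[W_J\le C_1\log k]+\tfrac1k.\tag{9}$$

**Theorem 1.** (Converse): Every $(k,M,d_s,d_x,\epsilon)$ code satisfies
$$\epsilon\ge\mathbb P\Big[\mathsf R\big(T_k,N/\sqrt k,\tau_k\big)>\tfrac{\log M}k+\tau_k\Big]-\frac2k.$$

*Proof.* By averaging, it suffices to treat deterministic codes. The probability that $X^k$ has joint type $J$ with a given word is at most $e^{-kI(J)}$. Take a union bound over codewords and joint types. With probability at least $1-1/k$, the joint type of $X^k$ and its reconstruction satisfies $I(J)\le m\triangleq(\log M)/k+\tau_k$.

If such a type also has $J[\rho_x]\le0$, then (9) gives
$$\pi(J)\le\mathbb P[\mathsf R(J_X,N/\sqrt k,\tau_k)\le m]+1/k.$$
Averaging over $X^k$ proves the bound. ∎

**Theorem 2.** (Achievability): For every $M$ there is a $(k,M,d_s,d_x,\epsilon)$ code with
$$\epsilon\le\mathbb P\Big[\mathsf R\big(T_k,N/\sqrt k,-\tau_k\big)>\tfrac{\log M}k-\tau_k\Big]+\frac2k.$$

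*Proof.* Put $m=(\log M)/k-\tau_k$. We may assume $m\ge0$. For each type $T$, let $p_T=\mathbb P[\mathsf R(T,N/\sqrt k,-\tau_k)\le m]$. Let $n_T$ be the largest $n$ with $|n|\le\sqrt{2\log k}$ and $\mathsf R(T,n/\sqrt k,-\tau_k)\le m$. If there is none, then $p_T\le1/k$ and we ignore $T$. Otherwise $p_T\le\Phi(n_T)+1/k$.

Round a minimizer at $n_T$ to a joint type $J$ with marginal $T$, changing each entry by at most $1/k$. This changes $I$ by $O((\log k)/k)$, the mean distortions by $O(1/k)$, and $\sigma$ by $O(k^{-1/2})$. For large $C_0$ we therefore have $J[\rho_x]\le0$. Also, (9) gives $\pi(J)\ge\Phi(n_T)-1/k\geq p_T-2/k$.

A word drawn from $q_J^k$ has joint type $J$ with a given word of type $T$ with probability at least $(k+1)^{-|\mathcal A||\mathcal B|}e^{-kI(J)}$ [16]. Random selection and a union bound thus give $k^Ce^{km}$ words that cover the type class with joint type exactly $J$. Here $C$ does not depend on $C_0$. For large $C_0$, the union of these codebooks over all types has at most $M$ words. ∎

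## IV. Asymptotic Analysis

Fix $(d_s,d_x)\in\mathcal D_+$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme values of $\sigma$ on $\mathcal J^\star$, attained on the faces $\mathcal J_{\min}$ and $\mathcal J_{\max}$. For real $w$, set
$$(\sigma_w,\mathcal J_w)=\begin{cases}(\sigma_{\min},\mathcal J_{\min}),&w\ge0,\\(\sigma_{\max},\mathcal J_{\max}),&w<0.\end{cases}$$
Let $G\sim\mathcal N(0,\operatorname{diag}P-PP^{\mathsf T})$ be independent of $N$. Define

$$\ell(h,w)=\max_{\lambda\in\Lambda}\{\langle h,\jmath_\lambda\rangle+\lambda_s\sigma_ww\},\qquad\Gamma=\ell(G,N),\tag{10}$$

and $L(\epsilon)=\min\{x:\mathbb P[\Gamma\le x]\ge1-\epsilon\}$. By Property 1(c), only the two endpoints of $\Lambda$ are needed in (10).

**Theorem 3.** (Second-Order Asymptotics): Under assumptions 1–3, for every $(d_s,d_x)\in\mathcal D_+$ and $0<\epsilon<1$,

$$\log M^\star=kR+\sqrt k\,L(\epsilon)+\Theta_k,\qquad\Theta_k=O(k^{1/3}).\tag{11}$$

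If $\sigma_{\max}>0$, then also $\Theta_k\ge-C\log k$ for large $k$.

*Proof.* See Appendix C. ∎

When $\Lambda=\{\lambda\}$, let $\mathcal V=\mathrm{Var}[\jmath_\lambda(X)]$ be the noiseless dispersion. If in addition $\sigma_{\min}=\sigma_{\max}=\sigma$, then
$$L(\epsilon)=\sqrt{\mathcal V+\lambda_s^2\sigma^2}\;Q^{-1}(\epsilon),$$
which is the coefficient in (1). In general, $\Gamma$ need not be Gaussian, for two reasons. A code must satisfy the bound given by each multiplier. The encoder can also choose a small semantic variance for favorable source types and a large one for unfavorable types.

To describe $\Theta_k$, we divide $\mathcal D_+$ into three classes.

- A point is *noncritical* if $\Lambda$ is not a singleton, or if neither $\mathcal J_{\min}$ nor $\mathcal J_{\max}$ has a critical direction.
- It is *fully critical* if $\Lambda$ is a singleton and some direction is critical for $\mathcal J^\star$.
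- It is *partially critical* otherwise.

By Property 2(a), every point outside $\mathcal L$ is noncritical. At a point of either critical class, put
$$\psi(h,w)=\max\big(\{0\}\cup\{\langle h,f\rangle+\nu_s\sigma_ww:\ (f,\nu)\text{ is critical for }\mathcal J_w\}\big).$$

At a fully critical point, let $\theta$ be a critical direction. Let $\Omega$ be the polyhedron of vectors $\omega=(f',\nu')$ such that $\langle P,f'\rangle=0$ and
$$V_b[\chi_\omega]+\tfrac12V_b[\chi_\theta^2]\le0\quad\text{for all tight }b\text{ with }V_b[\chi_\theta]=0.$$
Define

$$\beta(J)=\min_{\omega\in\Omega}\tfrac12J[\chi_\omega^2],\qquad\beta_w=\max_{J\in\mathcal J_w}\beta(J),\qquad\Upsilon(h,w)=\frac{3\,\psi(h,w)^{4/3}}{4\,(4\beta_w)^{1/3}}.\tag{12}$$

At a partially critical point with $\sigma_{\min}>0$, put $\Upsilon(h,w)=0$ if $\mathcal J_w$ has no critical direction. If $\theta$ is critical for $\mathcal J_w$, define

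$$\gamma_w=\min_{J\in\mathcal J^\star:\,J[\chi_\theta^2]>0}\frac{|\sigma(J)^2-\sigma_w^2|}{J[\chi_\theta^2]},\qquad\Upsilon(h,w)=\psi(h,w)\sqrt{\frac{\lambda_s\gamma_w|w|}{\sigma_w}}.\tag{13}$$

Neither $\beta_w$ nor $\gamma_w$ changes when $\theta$ is replaced by $-\theta$.

**Proposition 1.** The extrema in (12) and (13) are attained, and $\beta_w,\gamma_w\in(0,\infty)$.

*Proof.* Suppose that $\Omega$ is empty. Farkas' lemma then gives a nonnegative combination $A$ of tight $V_b$ such that $\mathsf m(A)$ is proportional to $(P,0)$ and $A[\chi_\theta^2]>0$. After normalization $A\in\mathcal J^\star$, contradicting full criticality.

A nonnegative convex quadratic attains its minimum on a nonempty polyhedron. If $\beta(J)=0$, the minimizer is a multiple of $\theta$ by Property 1(b). It then violates the constraint of a tangent letter. Hence $\beta(J)>0$. As an infimum of linear functions, $\beta$ is upper semicontinuous, so $\beta_w$ is attained.

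In (13), the numerator and denominator are nonnegative and affine on the polytope $\mathcal J^\star$. The minimum is therefore attained at a vertex with positive denominator. Such a vertex lies outside $\mathcal J_w$, so its numerator is positive. ∎

If $\Lambda=\{\lambda\}$ and $\lambda_s\sigma_{\min}>0$, the equation $\ell(G,n_0)=L(\epsilon)$ has a unique solution $n_0=n_0(G)$. Define

$$K=\frac{\mathbb E[\Upsilon(G,n_0)\,\varphi(n_0)/\sigma_{n_0}]}{\mathbb E[\varphi(n_0)/\sigma_{n_0}]}.\tag{14}$$

This is the conditional mean of $\Upsilon(G,N)$ given $\Gamma=L(\epsilon)$.

**Theorem 4.** (Third-Order Asymptotics): In the setting of Theorem 3, suppose that $\sigma_{\min}>0$.

(a) At a noncritical point, $\Theta_k=O(\log k)$.

(b) At a critical point, suppose also that $\lambda_s>0$, and that $\mathcal V>0$ or $\epsilon\ne1/2$. Then
$$\Theta_k=\begin{cases}(K+o(1))\,k^{1/3}&\text{if the point is fully critical},\\(K+o(1))\,k^{1/4}&\text{if the point is partially critical}.\end{cases}$$

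*Proof.* See Appendix C. ∎

## V. Case Studies

In this section, $h_2$ is the binary entropy function.

### A. Erased Fair Coin Flips

Let $S$ be a fair bit, and let $X\in\{0,1,e\}$ be its observation through an erasure channel with erasure probability $0<\delta<1/3$. Both distortions are Hamming, with $z\in\{0,1\}$ and $y\in\{0,1,e\}$.

**Corollary 1.** Let $d_x=d_s+\delta/2$ and $\delta<d_x<(1+\delta)/2$. Put
$$\vartheta=\log\frac{1-d_x}{d_x-\delta},\qquad\bar\lambda=\log\frac{1-d_x}{\max\{\delta,d_x-\delta\}}.$$
Then (11) holds with $\Theta_k=O(\log k)$ and
$$\Gamma=\max_{\lambda_x\in\{0,\bar\lambda\}}\Big\{\sqrt{\delta(1-\delta)}\Big(\frac{\lambda_x}2+\log\cosh\frac\vartheta2\Big)N'+\frac{\sqrt\delta}2(\vartheta-\lambda_x)N\Big\},$$
where $N'$ and $N$ are independent standard normal variables.

*Proof.* By [1, Theorem 4], one optimizer has $Z=Y$ uniform on $\{0,1\}$, with $V_{(0,0)}=(1-d_x,d_x-\delta,\delta)$ and its mirror image $V_{(1,1)}$. These backward channels force $\lambda_s+\lambda_x=\vartheta$. They also give
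$$\jmath_\lambda(1)=\jmath_\lambda(0),\qquad\jmath_\lambda(e)-\jmath_\lambda(0)=\lambda_x/2+\log\cosh(\vartheta/2).$$
For the other letters,
$$c_{(z,e)}=(1-d_x)e^{-\lambda_x}+(d_x-\delta)+\delta e^{\lambda_x},$$
$$c_{(z,1-z)}=(1-d_x)e^{-\lambda_x}+(d_x-\delta)e^{\lambda_x}+\delta.$$
Both are at most 1 exactly when $0\le\lambda_x\le\bar\lambda$, and $\bar\lambda>0$. Finally, $\sigma(J)^2=\delta/4$ whenever $J_X=P$. Theorem 4(a) applies. ∎

The two linear forms in $\Gamma$ are linearly independent. Hence $L(\epsilon)$ strictly exceeds the Gaussian coefficient of either endpoint of $\Lambda$. In particular, $L(1/2)>0$.

### B. A Binary Source with a $k^{1/3}$ Term

Let $X$ be a fair bit, let $U$ be an independent fair sign, and put $S=(X,U)$. Both reconstruction alphabets are $\{0,1,e\}$. With rows indexed by $a$ and columns by $0,1,e$, set
$$D_1=\begin{pmatrix}0&6&1\\6&0&2\end{pmatrix},\qquad D_2=\begin{pmatrix}0&6&2\\6&0&1\end{pmatrix}.$$
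Let $t_0\approx0.8162$ be the root of $1+t^{12}=2t^3$ in $(0,1)$. Put $\lambda_0=-\log t_0$ and $p=t_0^{12}/(1+t_0^{12})\approx0.0804$. Take $\mathsf d_x=D_2$ and $(d_s,d_x)=(1+6p,6p)$.

**Proposition 2.** Both models below satisfy all five assumptions of [1]. In both, $(d_s,d_x)\in\mathrm{int}(\mathcal D_{sx})$ and $R=\log2-h_2(p)$.

(a) If $\mathsf d_s(S,z)=D_1(X,z)+1+U$ and $\epsilon\ne1/2$, then
$$\log M^\star=kR+\sqrt k\,\lambda_0Q^{-1}(\epsilon)+\frac38\Big(\frac{(1-4p)^2}{p(1-p)}\Big)^{1/3}|Q^{-1}(\epsilon)|^{4/3}k^{1/3}+o(k^{1/3}).$$

(b) If $\mathsf d_s(S,z)=D_1(X,z)+1+U\,1\{z=e\}$ and $\epsilon>1/2$, then $L(\epsilon)=0$ and $\log M^\star\le kR-ck^{1/3}$ for large $k$.

*Proof.* We first check the hypotheses. For a source distribution $T$ near $P$, take $\lambda=(\lambda_0,\lambda_0)$ and $\jmath(a)=-\log T(a)-h_2(p)$. Then
$$c_{(z,y)}=\frac{\sum_at_0^{D_1(a,z)+D_2(a,y)}}{1+t_0^{12}}.$$
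This equals 1 when $z=y$. The other numerators are $2t_0^6$, $t_0+t_0^8$ and $t_0^2+t_0^7$. All are below $1.02$, while $1+t_0^{12}>1.08$.

The channels $V_{(0,0)}$ and $V_{(1,1)}$ have crossover probability $p$ and satisfy $V_b[\rho]=0$. The channel $V_{(e,e)}$ is uniform, and both coordinates of $V_{(e,e)}[\rho]$ equal $3/2-6p>0$. A mixture of the first two has marginal $T$ and attains the dual value $h_2(T(1))-h_2(p)$. By Property 1(a), it is the only optimizer. This verifies the smoothness and constant-support assumption of [1]. The remaining assumption asks only that each distortion have a nonconstant row.

The directions $\pm\theta$, with $\theta=(0,(1,-1))$, are critical, and $(e,e)$ is tangent with $V_{(e,e)}[\chi_\theta^2]=1$. Hence $\Lambda=\{\lambda\}$ and the point is fully critical. By upper semicontinuity of the subdifferential, both multipliers are positive at nearby distortion pairs. The point therefore lies in $\mathrm{int}(\mathcal D_{sx})$.

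In (a), we have $\sigma\equiv1$, $\mathcal V=0$, $n_0=Q^{-1}(\epsilon)$ and $\psi(h,w)=|w|$. The constraints defining $\Omega$ reduce to $f'=0$ and $\nu_s'+\nu_x'\ge1/(3-12p)$. Thus $\beta_w=2p(1-p)/(1-4p)^2$, and Theorem 4(b) gives the expansion.

In (b), $\sigma_{\max}=\mathcal V=0$, so $L(\epsilon)=0$. Fix $n\in(Q^{-1}(\epsilon),0)$ and a small $\kappa>0$. Put
$$w=n/\sqrt k,\qquad\eta=\kappa^2|w|^{2/3},\qquad u=(w\sqrt\eta+\tau_k,\tau_k),$$
and $A=\eta V_{(e,e)}(1+w\eta^{-1/2}\chi_\theta)$.

Let $T=P+h$ with $\|h\|\le(\log k)/\sqrt k$. The vector $(h,u)-\mathsf m(A)$ is orthogonal to $\theta$, so it equals $\mathsf m(\Delta)$ with $\Delta$ as in Property 1(d). If $J^\circ$ is the optimizer, then $J=J^\circ+A+\Delta$ has $J_X=T$, $J[\rho]=-u$ and $\sigma(J)=\sqrt\eta$. By (5) and (6),
$$\mathsf R(T,w,-\tau_k)\le R-(\lambda_0\kappa-C\kappa^4)|w|^{4/3}+O\big((\log k)^2/k\big),$$
where $C$ does not depend on $\kappa$. Choose $\kappa$ so that $\lambda_0\kappa>C\kappa^4$. Such types have total probability $1-o(1)$, and $\mathbb P[N\le n]>1-\epsilon$. Theorem 2 and monotonicity in $w$ prove (b). ∎

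Part (a) contradicts the remainder in (1), and part (b) contradicts the remainder in the converse [1, Theorem 2]. In both models, the first two terms of (1) are correct.

### C. A Quaternary Source with a $k^{1/4}$ Term

Let $X=(X',X'')$ be two independent fair bits, and let $S=(X,U)$ as above. Both reconstruction alphabets are $\{0,1,2,3\}$. Put $D(X,z)=1\{X'\ne z\}$ for $z\le1$ and $D(X,z)=1\{X''\ne z-2\}$ for $z\ge2$. With $F(X,z)=\alpha(-1)^{X'}1\{z\ge2\}$, define
$$\mathsf d_s(S,z)=3+D(X,z)+F(X,z)+(1+1\{z\ge2\})U,$$
$$\mathsf d_x(X,y)=3+D(X,y)-F(X,y).$$
Fix $0<p<1/2$, and put $d_s=d_x=3+p$ and $\lambda_0=\frac12\log\frac{1-p}p$.

**Proposition 3.** For sufficiently small $\alpha>0$ and every $0<\epsilon<1/2$,
$$\log M^\star=k(\log2-h_2(p))+\sqrt k\,\lambda_0Q^{-1}(\epsilon)+\frac{\sqrt{3\lambda_0}}{2\alpha}Q^{-1}(\epsilon)^{3/2}k^{1/4}+o(k^{1/4}).$$

*Proof.* Take $\lambda=(\lambda_0,\lambda_0)$ and $\jmath_\lambda\equiv\log2-h_2(p)$. The letters $(z,z)$ are tight and have $V_b[\rho]=0$. At $\alpha=0$, the other letters have $c_b<1$ by the strict Cauchy–Schwarz inequality, and this persists for small $\alpha$.

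Thus $\mathcal J^\star$ is a segment. One endpoint $J^0$ uses $(0,0)$ and $(1,1)$ equally, and the other endpoint $J^1$ uses $(2,2)$ and $(3,3)$ equally. We have $\sigma(J^0)=1$ and $\sigma(J^1)=2$.

The directions $\pm(0,(1,-1))$ are critical for $J^0$, the letter $(2,2)$ is tangent, and $J^1[\chi_\theta^2]=4\alpha^2$. The point is therefore partially critical. For $w>0$, we have $\psi(h,w)=w$ and $\gamma_w=3/(4\alpha^2)$. Apply Theorem 4(b) with $n_0=Q^{-1}(\epsilon)$. ∎

## VI. Conclusion

For finite memoryless sources with separable distortions, we determined the second-order term of JDSLC at all positive-rate interior distortion pairs. The general remainder $O(k^{1/3})$ cannot be improved. Under the conditions of Theorem 4, a single-letter test gives either a logarithmic bound or the exact coefficient of $k^{1/3}$ or $k^{1/4}$.

We have not treated zero-rate points, the boundary of the admissible region, or the coefficient of $\log k$. When $K=0$, Theorem 4(b) does not identify the order of the remainder.

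## Appendix A: Auxiliary Results

**Lemma 1.** (Zaitsev [17], combined with Strassen's coupling theorem): For each dimension $n$ there are $c_1,c_2>0$ with the following property. Let $W$ be a sum of independent centered vectors in $\mathbb R^n$, each of norm at most $B$. For every $x>0$, it can be coupled with a centered Gaussian vector $W'$ of the same covariance so that
$$\mathbb P[\|W-W'\|>x]\le c_1e^{-x/(c_2B)}.$$
The covariance may be singular.

**Lemma 2.** (Hoffman [18]): Consider a consistent finite system of linear equations and inequalities. The distance from any point to its solution set is at most $C$ times the largest constraint violation at that point. The constant $C$ depends only on the coefficient matrix.

Write $L=L(\epsilon)$ and $\Xi=1+\|G\|^2+N^2$.

**Lemma 3.** There is a constant $C$ such that, for all small $\xi>0$,
$$\mathbb P[\Gamma+\xi\Xi\le L+C\xi\log(1/\xi)]\ge1-\epsilon+\xi,$$
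$$\mathbb P[\Gamma-\xi\Xi\le L-C\xi\log(1/\xi)]\le1-\epsilon-\xi.$$
The factor $\log(1/\xi)$ can be dropped from the first bound if $\Lambda$ is a singleton, and from the second if $\sigma_{\max}=0$.

*Proof.* Write $(G,N)$ as a linear image of a standard Gaussian vector $Z$. Then $\Gamma$ is a Lipschitz function of $Z$. Gaussian isoperimetry [19] gives
$$\Phi^{-1}(\mathbb P[\Gamma\le x+t])\ge\Phi^{-1}(\mathbb P[\Gamma\le x])+ct\quad\text{for }t>0.$$
Consequently, for $0<t\le1$,

$$\mathbb P[\Gamma\le L+t]\ge1-\epsilon+ct,\qquad\mathbb P[\Gamma\le L-t]\le1-\epsilon-ct.\tag{15}$$

Together with $\mathbb P[\Xi>C\log(1/\xi)]\le\xi$, this proves both bounds.

In the two special cases, $\Gamma$ is respectively the minimum or the maximum of two linear forms in $Z$. We claim that, if $L\neq0$ or both forms are nonzero, then
$$\mathbb P[|\Gamma-x|\le\xi\Xi]\le C'\xi\quad\text{uniformly for }x\text{ near }L.$$
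It suffices to treat each form separately. Rotate a nonzero form to $cZ_1$, and let $Z'$ denote the other coordinates. The event $\xi\Xi>1$ has probability $O(\xi)$. Outside that event, $|cZ_1-x|\le\xi\Xi$ bounds $Z_1$, and hence implies $|cZ_1-x|\le C\xi(1+\|Z'\|^2)$. This also has probability $O(\xi)$. For a zero form with $L\ne0$, Markov's inequality suffices.

The claim and (15) remove the logarithm. In the remaining case, $L=0$ and one form vanishes. Then $\Gamma\le0$ in the first special case and $\Gamma\ge0$ in the second. It suffices to choose $C$ with $\mathbb P[\Xi\ge C]<\frac12\min\{\epsilon,1-\epsilon\}$. ∎

## Appendix B: Perturbation of the Rate-Distortion Problem

**Lemma 4.** Fix a point of $\mathcal D_+$. For small $r>0$, let $\sum_ah(a)=0$, $\|h\|+|w|\le r$ and $|\tau|\le r^{7/4}$. Put
$$E=\mathsf R(P+h,w,\tau)-R-\ell(h,w).$$

(a) $E\ge-Cr^{4/3}$. If $\sigma_{\max}>0$, then $E\ge-C(r^2+|\tau|)$.

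(b) $E\le Cr^{4/3}$. At a noncritical point, $E\le Cr^{3/2}$. If the point is noncritical and $\sigma_{\min}>0$, then $E\le C(r^2+|\tau|)$.

(c) At a critical point with $\lambda_s\sigma_{\min}>0$, let $\mu=4/3$ in the fully critical case and $\mu=3/2$ otherwise. Then $|E|\le Cr^\mu$. For each fixed $\kappa>0$, we have $E=\Upsilon(h,w)+o(r^\mu)$ uniformly over $|w|\ge\kappa r$.

### A. Proof of Part (a)

Let $J$ be feasible in (8), and let $\lambda$ be an endpoint of $\Lambda$ attaining $\ell(h,w)$. Let $l\ge0$ be the vector of slacks in the two inequalities of (8), and put $\bar g=g(J)+\lambda\cdot l$. By (5),

$$I(J)-R-\ell(h,w)=\bar g+\lambda_sw(\sigma(J)-\sigma_w)+O(r^2+|\tau|).\tag{16}$$

Property 1(a) describes $\mathcal J^\star$ by a linear system. We bound the violations of this system by $J$.

- The constraints $J_X=P$ and $J[\rho]\le0$ are violated by $O(r)$.
- We have $|\lambda\cdot J[\rho]|\le\bar g+Cr$.
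- By (4), the letters that are not tight have mass $O(\bar g)$.
- By (4) and Pinsker's inequality, $\|J-\sum_bq_J(b)V_b\|=O(\sqrt{\bar g})$.

Since $\bar g$ is bounded, Lemma 2 gives

$$\operatorname{dist}(J,\mathcal J^\star)\le C(\sqrt{\bar g}+r).\tag{17}$$

Every $J'\in\mathcal J^\star$ has $w(\sigma(J')-\sigma_w)\ge0$, and $\sigma$ is $\frac12$-Hölder. Hence $w(\sigma(J)-\sigma_w)\ge-Cr(\sqrt{\bar g}+r)^{1/2}$. If $\sigma_{\max}>0$, we have the stronger bound

$$w(\sigma(J)-\sigma_w)\ge-Cr(\sqrt{\bar g}+r).\tag{18}$$

Indeed, if $\sigma_w=0$, then $w\ge0$ and the left side is nonnegative. Otherwise, write it as $w(\sigma(J)^2-\sigma_w^2)/(\sigma(J)+\sigma_w)$ and use the linearity of $\sigma^2$.

Substituting these two bounds into (16) and minimizing over $\bar g\ge0$ proves (a).

### B. Proof of Part (b)

Fix $J^\circ$ in the relative interior of $\mathcal J_w$. Its critical directions are exactly those of $\mathcal J_w$. For each $u\in\mathbb R^2$ with $\|u\|\le(\sigma_{\max}+1)r$, we construct a distribution $J$ such that

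$$J_X=P+h,\qquad J[\rho]\le-u,\qquad\lambda\cdot J[\rho]=-\lambda\cdot u.\tag{19}$$

Here $\lambda$ is an endpoint of $\Lambda$ maximizing $\langle h,\jmath_\lambda\rangle+\lambda\cdot u$. By (5), any such $J$ satisfies

$$I(J)\le R+\langle h,\jmath_\lambda\rangle+\lambda\cdot u+g(J).\tag{20}$$

Let $\psi_u$ be the maximum of 0 and the numbers $\langle\theta,(h,u)\rangle$, where $\theta$ is critical for $J^\circ$ at $\lambda$. At a noncritical point, $\psi_u=0$. When $\Lambda$ is a segment, this follows from Property 2(c) and the choice of $\lambda$. Below, $\Delta$ always denotes an array supported on $\operatorname{supp}J^\circ$.

*Case 1: $\psi_u=0$.* Consider the polyhedral cone of vectors $\mathsf m(\Delta)+\mathsf m(A)-(0,l)$. Here $\Delta$ is arbitrary, $A$ is a nonnegative combination of tight $V_b$, and

- $l_i=0$ if $\lambda_i>0$;
- $l_i\ge0$ if $\lambda_i=0=J^\circ[\rho_i]$;
- $l_i$ is free if $J^\circ[\rho_i]<0$.

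A vector $\theta=(f,\nu)$ in the polar cone satisfies the first, third and fourth conditions of (7), and $\nu\cdot J^\circ[\rho]=0$. It follows that $\langle P,f\rangle=J^\circ[\chi_\theta]=0$. Thus every nonzero polar vector is a positive multiple of a critical direction.

By Farkas' lemma, $(h,u)$ belongs to the cone. By Lemma 2, it has a representation with $\Delta,A,l=O(r)$. For small $r$, the array $J=J^\circ+\Delta+A$ is nonnegative and satisfies (19). Subadditivity and (6) give

$$\|J-J^\circ\|=O(r),\qquad g(J)=O(r^2).\tag{21}$$

*Case 2: $\psi_u=\langle\theta,(h,u)\rangle>0$.* Then $\Lambda$ is a singleton, so there is a tangent letter $b$. Put $t=\psi_u^{1/3}$ and
$$A=t^2V_b(1+t\chi_\theta)/V_b[\chi_\theta^2].$$
Since $A[\chi_\theta]=\psi_u$, the vector $(h,u)-\mathsf m(A)$ is orthogonal to $\theta$. By Property 1(d), it equals $\mathsf m(\Delta)$ with $\Delta=O(r^{2/3})$. Then $J=J^\circ+\Delta+A$ satisfies (19), and (6) gives

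$$\|J-J^\circ\|=O(r^{2/3}),\qquad g(J)=O(r^{4/3}).\tag{22}$$

*Choice of $u$.* In both cases, $|w||\sigma(J)-\sigma_w|\le C_2r^\mu$ uniformly in $u$, with $\mu=4/3$. At a noncritical point, (21) allows $\mu=3/2$, and it allows $\mu=2$ if $\sigma_{\min}>0$. Take
$$u=(w\sigma_w+C_2r^\mu+|\tau|,\ |\tau|).$$
This lies in the permitted range for small $r$ and makes $J$ feasible in (8). Now (20) proves (b).

### C. Proof of Part (c): Upper Bounds

Write $\psi=\psi(h,w)$. If $\mathcal J_w$ has no critical direction, Case 1 already gives $E\le C(r^2+|\tau|)$. Otherwise we keep Case 1 when $\psi_u=0$ and refine Case 2.

*Fully critical points.* All optimizers have the same critical directions. We may therefore choose $J^\circ\in\mathcal J_w$ with $\beta(J^\circ)=\beta_w$. Let $\omega$ attain $\beta(J^\circ)$. Recall that $\mathsf m(J^\circ)=(P,0)$. The Karush–Kuhn–Tucker conditions give a real number $c_0$ and a nonnegative combination $A$ of tight $V_b$ such that
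$$\mathsf m(J^\circ\chi_\omega)+\mathsf m(A)+c_0\,\mathsf m(J^\circ)=0,\qquad A[\chi_\omega]=-\tfrac12A[\chi_\theta^2].$$
Pairing the first equation with $\omega$ gives $A[\chi_\theta^2]=4\beta_w$. Put $t=(\psi_u/(4\beta_w))^{1/3}$ and
$$J=J^\circ(1+t^2\chi_\omega+c_0t^2)+\Delta+t^2A(1+t\chi_\theta),$$
where $\mathsf m(\Delta)=(h,u)-t^3\mathsf m(A\chi_\theta)$. This last vector is orthogonal to $\theta$ and is $O(r)$, so we can take $\Delta=O(r)$. Then (19) holds.

Apply (6) to the first two terms of $J$, after factoring out $1+c_0t^2$, and separately to the third. This gives
$$g(J)\le\beta_wt^4+2\beta_wt^4+O(r^{5/3}).$$
Since $\sigma_w>0$ and $\|J-J^\circ\|=O(r^{2/3})$, we have $|w||\sigma(J)-\sigma_w|\le C_2r^{5/3}$. Choose $u$ as in Part (b), with exponent $5/3$. Then $\psi_u=\psi+O(r^{5/3})$, and (20) gives $E\le\Upsilon(h,w)+O(r^{5/3})$.

*Partially critical points.* Keep $J^\circ$ in the relative interior of $\mathcal J_w$, and let $J^1$ attain $\gamma_w$. Take $t$ between two fixed positive multiples of $\sqrt r$, and put $\eta=\psi_u/(tJ^1[\chi_\theta^2])=O(\sqrt r)$. By Properties 2(b) and 1(d), some $\Delta=O(r)$ makes
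$$J=(1-\eta)J^\circ+\Delta+\eta J^1(1+t\chi_\theta)$$
satisfy (19). Using (6) and expanding the square root in $\sigma$, we obtain
$$g(J)\le\frac{t\psi_u}2+O(r^2),\qquad w\sigma(J)=w\sigma_w+\frac{\gamma_w|w|\psi_u}{2\sigma_wt}+O(r^2).$$
The distribution of Case 1 satisfies the same estimates when $\psi_u=0$. Choose
$$u=\Big(w\sigma_w+\frac{\gamma_w|w|\psi}{2\sigma_wt}+2r^{7/4},\ r^{7/4}\Big).$$
Then $\psi_u=\psi+O(r^{3/2})$, so $J$ is feasible in (8). By (20),
$$E\le\frac\psi2\Big(t+\frac{\lambda_s\gamma_w|w|}{\sigma_wt}\Big)+O(r^{7/4}).$$
Taking $t=\sqrt r$ gives $E\le Cr^{3/2}$ for all $w$. If $|w|\ge\kappa r$, take $t=t_*\triangleq\sqrt{\lambda_s\gamma_w|w|/\sigma_w}$ to obtain $E\le\Upsilon(h,w)+O(r^{7/4})$.

Together with Part (a), these bounds prove $|E|\le Cr^\mu$ in both classes.

### D. Proof of Part (c): Lower Bounds

If $\psi=0$, Part (a) suffices. Otherwise, let $\theta$ attain $\psi$, let $|w|\ge\kappa r$, and let $J$ be a minimizer in (8). The bound $E\le Cr^\mu$, with (16) and (18), gives $\bar g=O(r^\mu)$. Then (16)–(18) give

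$$\operatorname{dist}(J,\mathcal J^\star)=O(r^{\mu/2}),\qquad|\sigma(J)-\sigma_w|=O(r^{\mu-1}).\tag{23}$$

Let $\zeta=(f'',\nu'')$ be small, with $\langle P,f''\rangle=0$ and $\lambda+\nu''\ge0$. Apply the variational formula for relative entropy to each column of (4). This gives
$$g(J)\ge J[\chi_\zeta]-\Sigma,\qquad\Sigma=\sum_bq_J(b)\log\big(c_bV_b[e^{\chi_\zeta}]\big).$$
Substitute into (5) and use the feasibility of $J$ to obtain

$$E\ge\langle h,f''\rangle+\nu_s''w\sigma(J)+\lambda_sw(\sigma(J)-\sigma_w)-\Sigma-O(r^{7/4}).\tag{24}$$

Both choices of $\zeta$ below satisfy $\lambda+\nu''\ge0$ by Property 2(b).

*Fully critical points.* It suffices to prove the bound along a subsequence of any sequence with $r\to0$. We may thus fix $\theta$ and the sign of $w$, and assume by (23) that $J\to J'\in\mathcal J_w$. Let $\omega$ attain $\beta(J')$. Put $t=(\psi/(4\beta_w))^{1/3}$ and $\zeta=t\theta+t^2\omega$.

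By (18) and (23), the first three terms in (24) sum to at least $t\psi-O(r^{5/3})$. To bound $\Sigma$, we separate two kinds of letters.

- If some optimizer uses $b$, then $\chi_\theta(\cdot,b)=0$ and $V_b[\chi_\omega]\le0$. The logarithm in $\Sigma$ is at most $\frac12t^4V_b[\chi_\omega^2]+O(t^6)$.
- For any other letter, the logarithm is at most $Ct^3$. For small $t$ it is negative if $c_b<1$ or $V_b[\chi_\theta]<0$. Otherwise the bound follows from $\omega\in\Omega$. These letters have total mass $O(r^{2/3})$ by (23).

Hence $\Sigma\le\beta(J')t^4+o(r^{4/3})$. Since $\beta(J')\le\beta_w$,
$$E\ge t\psi-\beta_wt^4-o(r^{4/3})=\Upsilon(h,w)-o(r^{4/3}).$$

*Partially critical points.* Put $\zeta=t_*\theta$. By (23), the first two terms in (24) sum to $t_*\psi+O(r^2)$. For every $b$ and small $r$,
$$\log\big(c_bV_b[e^{\chi_\zeta}]\big)\le\tfrac12t_*^2(1+Ct_*)V_b[\chi_\theta^2].$$
Let $J'\in\mathcal J^\star$ be nearest to $J$. By (23) and (13), we have $\|J-J'\|=O(r^{3/4})$ and
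$$J'[\chi_\theta^2]\le|\sigma(J')^2-\sigma_w^2|/\gamma_w=O(\sqrt r).$$
Therefore
$$\Sigma\le\frac{\lambda_s|w|}{2\sigma_w}|\sigma(J')^2-\sigma_w^2|+O(r^{7/4})=\lambda_sw(\sigma(J)-\sigma_w)+O(r^{7/4}).$$
Now (24) gives $E\ge t_*\psi-O(r^{7/4})=\Upsilon(h,w)-O(r^{7/4})$. ∎

## Appendix C: Proofs of Theorems 3 and 4

Put $\Gamma_k^\pm=\sqrt k\,\big(\mathsf R(T_k,N/\sqrt k,\pm\tau_k)-R\big)$. For bounded $x$, Theorems 1 and 2 give

$$\begin{aligned}\mathbb P[\Gamma_k^-\le x]\ge1-\epsilon+2/k&\ \Longrightarrow\ \log M^\star\le kR+\sqrt k\,x+C\log k,\\ \mathbb P[\Gamma_k^+\le x]<1-\epsilon-2/k&\ \Longrightarrow\ \log M^\star\ge kR+\sqrt k\,x-C\log k.\end{aligned}\tag{25}$$

Use Lemma 1 to couple $T_k$ with $G$, independently of $N$. On an event $\mathcal G_k$ of probability at least $1-2/k$,
$$\|T_k-P-G/\sqrt k\|\le C(\log k)/k,\qquad\Xi\le C\log k.$$
On $\mathcal G_k$ and for large $k$, Lemma 4 applies with $h=T_k-P$, $w=N/\sqrt k$, $\tau=\pm\tau_k$ and $r=2\sqrt{\Xi/k}$. Since $\ell$ is Lipschitz and positively homogeneous,

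$$\Gamma_k^\pm=\Gamma+\sqrt k\,E+O\big((\log k)/\sqrt k\big).\tag{26}$$

*Theorems 3 and 4(a).* A one-sided bound of size $C(r^\mu+\tau_k)$ on $E$, with $4/3\le\mu\le2$, gives a one-sided bound of size $\xi\Xi+O((\log k)/\sqrt k)$ on $\Gamma_k^\pm-\Gamma$. Here $\xi=C'k^{(1-\mu)/2}$, which exceeds $4/k$ for large $k$. By Lemma 3 and (25), the corresponding bound on $\Theta_k$ has order $k^{1-\mu/2}\log k$. In the special cases of Lemma 3, it has order $k^{1-\mu/2}+\log k$. Lemma 4(a) and (b) thus yield:

| Bound on $\Theta_k$ | Case | $\mu$ | Order |
|---|---|---|---|
| Lower | $\sigma_{\max}>0$ | $2$ | $\log k$ |
| Lower | $\sigma_{\max}=0$ | $4/3$ | $k^{1/3}$ |
| Upper | $\Lambda$ is a singleton | $4/3$ | $k^{1/3}$ |
| Upper | $\Lambda$ is not a singleton | $3/2$ | $k^{1/4}\log k$ |
| Upper | noncritical, $\sigma_{\min}>0$ | $2$ | $\log k$ |

This proves both statements.

*Theorem 4(b).* Let $\mu$ be as in Lemma 4(c), and put $\xi=k^{(1-\mu)/2}$. The function $\Upsilon$ is positively homogeneous of degree $\mu$ and continuous on $\{w\ne0\}$. By (26) and Lemma 4(c), on $\mathcal G_k$ we can write $\Gamma_k^\pm=\Gamma+\xi\Upsilon_k$ with $|\Upsilon_k|\le C\Xi$. Moreover, $\Upsilon_k-\Upsilon(G,N)\to0$ uniformly when $(G,N)$ ranges over a compact subset of $\{N\ne0\}$. Off $\mathcal G_k$, define $\Upsilon_k=\Upsilon(G,N)$.

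Because $\mathcal V>0$ or $\epsilon\ne1/2$, we have $n_0\ne0$ almost surely. Also $|n_0|\le C(1+\|G\|)$. Fix $x\in\mathbb R$ and condition on $G$. As a function of $N$, the variable $\Gamma$ is increasing with slopes at least $\lambda_s\sigma_{\min}$. Hence the events $\{\Gamma+\xi\Upsilon_k\le L+\xi x\}$ and $\{N\le n_0\}$ can differ only if $|N-n_0|\le C\xi\Xi$. There are two possibilities.

- If $|N-n_0|>1$, then $C\xi\Xi>1$. This has conditional probability at most $C\xi(1+\|G\|^2)$ by Markov's inequality. For fixed $G$, its probability is $o(\xi)$.
- If $|N-n_0|\le1$, then $|N-n_0|\le C\xi(1+\|G\|^2)$. For fixed $G$ and large $k$, $\Gamma$ has slope $\lambda_s\sigma_{n_0}$ on this interval, and $\Upsilon_k=\Upsilon(G,n_0)+o(1)$ uniformly on it.

It follows that
$$\frac{\mathbb P[\Gamma+\xi\Upsilon_k\le L+\xi x\mid G]-\Phi(n_0)}\xi\ \longrightarrow\ \frac{\varphi(n_0)}{\lambda_s\sigma_{n_0}}\big(x-\Upsilon(G,n_0)\big).$$
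The left side is bounded in absolute value by $C(1+\|G\|^2)$. Since $\Gamma$ has no atoms, $\mathbb E\,\Phi(n_0)=1-\epsilon$. Dominated convergence, (14), and $\mathbb P[\mathcal G_k^c]=o(\xi)$ give
$$\mathbb P[\Gamma_k^\pm\le L+\xi x]=1-\epsilon+\xi\,(x-K)\,\mathbb E\Big[\frac{\varphi(n_0)}{\lambda_s\sigma_{n_0}}\Big]+o(\xi).$$
Apply (25) with any $x>K$ and any $x<K$. This shows that $\Theta_k/k^{1-\mu/2}\to K$. The exponent is $1/3$ for $\mu=4/3$ and $1/4$ for $\mu=3/2$. ∎

## References

[1] H. Yang, Y. Shi, S. Shao, and X. Yuan, "Joint data and semantics lossy compression: Nonasymptotic converse bounds and second-order asymptotics," arXiv:2402.02501, 2024.

[2] H. Yang, Y. Shi, S. Shao, and X. Yuan, "Indirect lossy source coding with observed source reconstruction: Nonasymptotic bounds and second-order asymptotics," arXiv:2401.14962.

[3] J. Liu, W. Zhang, and H. V. Poor, "A rate-distortion framework for characterizing semantic information," in *Proc. IEEE ISIT*, 2021.

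[4] A. Ingber and Y. Kochman, "The dispersion of lossy source coding," in *Proc. Data Compression Conf.*, 2011.

[5] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," arXiv:2510.20241, 2025.

[8] V. Y. F. Tan, "Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources," arXiv:2611.13573, 2026.

[9] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

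[11] D. Cao, "Second-order image characterization with distortion and secrecy," arXiv:2610.09472, 2026.

[12] L. Zhou, V. Y. F. Tan, and M. Motani, "Second-order and moderate deviations asymptotics for successive refinement," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[13] "Joint source–channel coding over classical–quantum channels: Second-order asymptotics and logarithmic terms," arXiv:2612.47863.

[14] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[17] A. Yu. Zaitsev, "On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions," *Probab. Theory Related Fields*, vol. 74, 1987.

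[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[19] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.
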